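\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tJ}{\hat{\theta}_{\mathrm{J}}}
\newcommand{\tJS}{\hat{\theta}_{\mathrm{JS}}}
\newcommand{\tG}{\hat{\theta}_{\mathrm{G}}}
\newcommand{\tS}{\hat{\theta}_{\mathrm{S}}}

\title{Elementary Proofs of $\varepsilon$-Admissibility Bounds\\
in Poisson and Gaussian Sequence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yano and Komaki showed that $\varepsilon$-admissibility separates estimators
sharing the minimax rate, both in a high-dimensional Poisson model and in a
Gaussian infinite sequence model. We give short, self-contained proofs of their
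theorems. The lower bounds come from competitors whose extra cost is at most a
multiple of the functional that defines the parameter space. The exponential
upper bound comes from one moment generating function. Two of the conclusions
become stronger. The lower bound for the Gaussian prior, previously nontrivial
only in special cases, holds for every smoothness and every radius. The exponent
in the upper bound for the sieve prior improves from $1/(4\alpha+2)$ to
$1/(2\alpha+2)$.
\end{abstract}

\noindent\textit{MSC:} 62C15, 62C20, 62G05.\\
\textit{Keywords:} Admissibility, Bayes risk, Gaussian sequence model,
linear shrinkage, Poisson model.

\section{Introduction}

Let $X$ be an observation from $P_\theta$, where $\theta$ belongs to a parameter
space $\Theta$. Let $L$ be a nonnegative loss, and write
$R(\theta,\delta)=\E_\theta L(\theta,\delta(X))$ for the risk of an estimator
$\delta$. The amount by which $\delta$ can be improved at all parameter values
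simultaneously is
\[
\cR(\Theta,\delta):=\sup\bigl\{\varepsilon\ge0:\ \text{some $\tilde\delta$ satisfies }
R(\theta,\tilde\delta)+\varepsilon\le R(\theta,\delta)
\text{ for all }\theta\in\Theta\bigr\}.
\]
When $\delta$ has finite risk, this equals
$\sup_{\tilde\delta}\inf_{\theta}[R(\theta,\delta)-R(\theta,\tilde\delta)]$,
the infimum of the values of $\varepsilon$ for which $\delta$ is
$\varepsilon$-admissible. \citet{YKa}, referred to below as YK, proposed the
order of $\cR(\Theta,\delta)$ as a means of ranking estimators that attain the
same minimax rate. They supported the proposal with four main theorems, two for
each of two models. We prove all four by simpler arguments, and we keep their
numbering. We know of no earlier proofs of these theorems other than those in YK.

The first model consists of $d$ Poisson variables whose means have sum at most
$d$. Here a James--Stein type estimator $\tJS$ improves on the Jeffreys
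estimator $\tJ$; see \citet{Komaki}, and see \citet{GY} for linear estimators
under the same loss. YK showed that both estimators have the minimax rate $d$,
while $\cR(\Theta,\tJS)$ is bounded and $\cR(\Theta,\tJ)$ grows linearly. Their
minimax bound requires the asymptotics of the Bayes risk of a Dirichlet mixture,
and their bound on $\cR(\Theta,\tJ)$ requires minimizing a nonlinear risk
difference. We replace the mixture by a hypercube, in the manner of
\citet{Assouad}. We also compare $\tJ$ with $\frac23\tJ$, which makes the risk
difference affine.

The second model is the Gaussian sequence model on a Sobolev ellipsoid with
smoothness $\alpha$ and squared radius $B$. \citet{Zhao} found that conjugate
priors attain the minimax rate only if they give no mass to the parameter space,
and introduced sieve priors as a remedy. YK quantified the difference. For a
Gaussian prior they showed that $\cR$ is as large as the minimax risk when
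$\alpha=B=1$ or $B$ is small, and they gave numerical evidence in other cases.
For a sieve prior they showed that $\cR$ is exponentially small in a power of
the sample size.

The main simplification concerns the Gaussian prior. YK rescale the prior, and
must then locate the worst parameter value by a two-variable calculus argument
and evaluate an integral. We instead subtract $ti^{2\alpha}$ from the $i$th
shrinkage weight, over a finite range of $i$. The squared bias then increases by
at most $2tB$ throughout the ellipsoid, and the variance decreases by at least
$t/2$ times a harmonic sum. Nothing has to be optimized, and the divergence of
the harmonic series removes the restriction on $(\alpha,B)$. Adapting the weights
to the axes of the ellipsoid is an idea that goes back to \citet{Pinsker}. In
finite dimensions, admissibility and domination among linear estimators on an
ellipsoid were studied by \citet{Hoffmann} and \citet{Eldar}; what is needed
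here is the size of a uniform improvement.

For the sieve prior we follow YK in bounding the competitor and paying for the
prior mass outside $\Theta$. This device is familiar from the proof of Pinsker's
lower bound \citep[Chapter~3]{Tsybakov}. Our version does without their
conditioned prior and its Bayes estimator, their fourth-moment estimate, their
splitting of the mixture, and the inequality of \citet{LM}.

Section~\ref{sec:prelim} fixes conventions. Sections~\ref{sec:poisson}
and~\ref{sec:gauss} treat the two models, and Section~\ref{sec:disc} contains
closing remarks. The supplementary example of YK is covered in
Appendix~\ref{app}. None of our proofs uses a result from the papers cited above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two immediate bounds}

Every parameter space below contains $0$. If $\delta$ has finite risk, then the
definition of $\cR$ and the nonnegativity of the loss give, for any
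$\tilde\delta$,
\begin{equation}\label{eq:basic}
\inf_{\theta\in\Theta}[R(\theta,\delta)-R(\theta,\tilde\delta)]
\le\cR(\Theta,\delta)\le R(0,\delta).
\end{equation}

\subsection{Asymptotic notation}

We write $f\lesssim g$ if $\limsup f/g<\infty$, and $f\asymp g$ if both
$f\lesssim g$ and $g\lesssim f$. YK write $\lim$ in their order relations and in
their Theorem~4.3. Their proofs give bounds and do not address convergence, so
we read these limits as upper or lower limits, as appropriate.

\section{Poisson sequence model under an $\mathcal{L}^1$-constraint}
\label{sec:poisson}

Let $X_i\sim\mathrm{Po}(\theta_i)$, $i=1,\ldots,d$, be independent. Put
$\mu=\sum_i\theta_i$ and $Z=\sum_iX_i\sim\mathrm{Po}(\mu)$, and let
$\Theta=\{\theta\in[0,\infty)^d:\mu\le d\}$. The loss of an action
$b\in[0,\infty)^d$ is the Kullback--Leibler divergence
\[
L(\theta,b)=\sum_{i=1}^d\ell(\theta_i,b_i),\qquad
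\ell(x,y)=x\log\frac xy-x+y\ge0,
\]
with $\ell(0,y)=y$ and $\ell(x,0)=\infty$ for $x>0$. The two estimators are
\[
\hat\theta_{\mathrm{J},i}=X_i+\frac12,\qquad \tJS=\frac{Z+1}{Z+d/2}\,\tJ .
\]

\subsection{Main results for the Poisson model}

The first theorem says that the minimax risk and the two maximum risks are all
of order $d$.

\begin{thm}\label{thm:Pmm}
For every $d\ge2$,
\[
\frac{\log2}{2\e}\,d
\le\inf_{\delta}\sup_{\theta\in\Theta}R(\theta,\delta)
\le\sup_{\theta\in\Theta}R(\theta,\tJS)
\le\sup_{\theta\in\Theta}R(\theta,\tJ)
\le\Bigl(\frac12+\log2\Bigr)d .
\]
\end{thm}

The second separates the estimators. Note that $1/2-\log(3/2)>0.09$.

\begin{thm}\label{thm:Peps}
For every $d\ge1$,
\[
\cR(\Theta,\tJS)\le1,\qquad
\cR(\Theta,\tJ)\ge\Bigl(\frac12-\log\frac32\Bigr)d .
\]
\end{thm}

\subsection{Proofs}

Since $\sum_i\hat\theta_{\mathrm{J},i}=Z+d/2$, for every $s>0$ we have
\begin{equation}\label{eq:scale}
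L(\theta,\tJ)-L(\theta,s\tJ)=\mu\log s+(1-s)(Z+d/2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Pmm}]
Let $\theta$ be uniform on $\{0,1\}^d\subset\Theta$, and fix an estimator
$\delta$ and an index $i$. The pair $(\theta_i,X_i)$ is independent of the other
observations, and it takes each of the values $(0,0)$ and $(1,0)$ with
probability at least $1/(2\e)$. Conditioning on the other observations therefore
gives
\[
\E\,\ell(\theta_i,\delta_i(X))
\ge\frac1{2\e}\inf_{y>0}\{\ell(0,y)+\ell(1,y)\}
=\frac1{2\e}\inf_{y>0}\{2y-1-\log y\}=\frac{\log2}{2\e}.
\]
Summing over $i$ proves the first inequality. The second is trivial.

For the other two we use $\log x\le x-1$ and the fact that
$\E[\lambda/(Y+1)]=1-\e^{-\lambda}\le1$ for $Y\sim\mathrm{Po}(\lambda)$.
Taking $s=(Z+1)/(Z+d/2)$ in \eqref{eq:scale} recovers the known domination:
\[
R(\theta,\tJS)-R(\theta,\tJ)
=\mu\,\E\log\Bigl(1+\frac{d/2-1}{Z+1}\Bigr)-\Bigl(\frac d2-1\Bigr)\le0 .
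\]
Finally, since $X_i+1/2\ge(X_i+1)/2$,
\[
R(\theta,\tJ)
\le\frac d2+\sum_{i:\theta_i>0}\theta_i\,\E\log\frac{2\theta_i}{X_i+1}
\le\frac d2+\mu\log2
\le\Bigl(\frac12+\log2\Bigr)d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Peps}]
At $\theta=0$ every coordinate of $\tJS$ equals $1/d$, so $R(0,\tJS)=1$.
Taking $s=2/3$ in \eqref{eq:scale} and using $\log(3/2)>1/3$, we obtain for
$\mu\le d$
\[
R(\theta,\tJ)-R(\theta,\tfrac23\tJ)
=\frac d6-\Bigl(\log\frac32-\frac13\Bigr)\mu
\ge\Bigl(\frac12-\log\frac32\Bigr)d .
\]
Both claims now follow from \eqref{eq:basic}.
\end{proof}

The evaluation at the origin is taken from YK, where the resulting bound is
recorded as $1/2$; their theorem asserts only boundedness. The constant
$1/2-\log(3/2)$ is also the leading constant in their lower bound.

\section{Gaussian infinite sequence model under a Sobolev constraint}
\label{sec:gauss}

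Let $X_i\sim\mathcal{N}(\theta_i,1/n)$, $i=1,2,\ldots$, be independent. The loss
of an action $b\in\mathbb{R}^\infty$ is
$\|\theta-b\|^2=\sum_i(\theta_i-b_i)^2$. For $\alpha,B>0$, put
\[
Q(\theta)=\sum_{i=1}^\infty i^{2\alpha}\theta_i^2,\qquad
\Theta=\{\theta\in l^2:Q(\theta)\le B\}.
\]
We compare the Bayes estimators $\tG$ and $\tS$ of two priors on $l^2$. The
first prior is $\mathrm{G}=\otimes_{i\ge1}\mathcal{N}(0,i^{-2\alpha-1})$, for
which
\[
\hat\theta_{\mathrm{G},i}=w_iX_i,\qquad w_i=\frac{n}{n+i^{2\alpha+1}}.
\]
The second prior, $\mathrm{S}$, is the law of
\begin{equation}\label{eq:S}
\theta_i=n^{-1/2}(D/i)^{\alpha+1/2}N_i\,1\{i\le D\},\qquad i=1,2,\ldots,
\end{equation}
where $D,N_1,N_2,\ldots$ are independent, $N_i\sim\mathcal{N}(0,1)$, and
$\Pr(D=d)=M(d)\propto\e^{-ad}$ for $d\ge1$, with $a>0$ fixed.

\begin{rem}
The prior $\mathrm{S}$ is due to \citet{YKb}, who obtained it by rescaling the
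components of the sieve prior of \citet{Zhao}. Neither $\mathrm{G}$ nor
$\mathrm{S}$ is concentrated on $\Theta$. Risks and Bayes risks are therefore
computed with $\theta$ ranging over $l^2$, while $\cR$ involves only $\Theta$.
\end{rem}

\subsection{Known minimax rates}

The following result explains why a finer comparison is wanted. It plays no part
in the proofs.

\begin{lem}[\citealp{Zhao}; \citealp{YKb}]
For all $\alpha,B>0$, the minimax risk over $\Theta$ and the maximum risks of
$\tG$ and $\tS$ over $\Theta$ are each $\asymp n^{-2\alpha/(2\alpha+1)}$ as
$n\to\infty$.
\end{lem}

\subsection{Main results for the Gaussian model}

The next theorem contains Theorem~4.3 of YK and supplies a positive constant in
all the cases left open there.

\begin{thm}\label{thm:G}
Let $\alpha,B>0$ and $K=\lceil\e^{4B+4}\rceil$. For every $n\ge1$,
\[
\cR(\Theta,\tG)\ge(2K)^{-4\alpha-1}\,n^{-2\alpha/(2\alpha+1)} .
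\]
\end{thm}

\begin{thm}\label{thm:S}
There are constants $u,C>0$, depending only on $a$, such that
\[
\cR(\Theta,\tS)\le CB\exp\bigl\{-u(nB)^{1/(2\alpha+2)}\bigr\}
\]
whenever $nB$ exceeds a threshold depending only on $a$ and $\alpha$.
In particular,
\[
\cR(\Theta,\tS)\lesssim\exp\Bigl\{-\frac a2(nB)^{1/(4\alpha+2)}\Bigr\}
\quad\text{as }n\to\infty .
\]
\end{thm}

The last display is Theorem~4.4 of YK. It follows from the preceding one because
$2\alpha+2<4\alpha+2$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Put $k=\lceil n^{1/(2\alpha+1)}\rceil$, $m=Kk$, and $t=w_mm^{-2\alpha}$. Define a
competitor by
\[
\delta_i=(w_i-h_i)X_i,\qquad h_i=t\,i^{2\alpha}\,1\{i\le m\}.
\]
For $i\le m$ we have $h_i\le w_m\le w_i$. Hence $0\le h_i\le w_i\le1$ for all
$i$, and so
\[
w_i^2-(w_i-h_i)^2\ge h_iw_i,\qquad
(1-w_i+h_i)^2-(1-w_i)^2\le2h_i .
\]
The estimator $(v_iX_i)_{i\ge1}$ has risk
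$\sum_i\{v_i^2/n+(1-v_i)^2\theta_i^2\}$, which is finite for both $\tG$ and
$\delta$. Also $w_i\ge n/(2i^{2\alpha+1})$ for $i\ge k$. Thus, for every
$\theta\in\Theta$,
\begin{align*}
R(\theta,\tG)-R(\theta,\delta)
&\ge\sum_{i=1}^m\frac{h_iw_i}{n}-2\sum_{i=1}^mh_i\theta_i^2\\
&\ge t\Bigl(\sum_{i=k}^m\frac1{2i}-2B\Bigr)
\ge t\Bigl(\frac{\log K}{2}-2B\Bigr)\ge2t .
\end{align*}
Since $k\le m\le2Kn^{1/(2\alpha+1)}$, we have
\[
2t\ge n\,m^{-4\alpha-1}\ge(2K)^{-4\alpha-1}n^{-2\alpha/(2\alpha+1)},
\]
and \eqref{eq:basic} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Let $\theta$ be given by \eqref{eq:S}, and write $Q=Q(\theta)$. We first bound
\[
\eta:=\E\bigl[(Q/B)\,1\{Q>B\}\bigr].
\]
Put $W=\sum_{i\le D}(1+N_i^2)$. Choose $u\in(0,1/2)$ so small that
$\rho:=\e^u(1-2u)^{-1/2}<\e^a$. Then
\[
A:=\E\,\e^{uW}=\sum_{d\ge1}M(d)\rho^d<\infty .
\]
With $p=2\alpha+2$ and $r=(nB)^{1/p}$, we have
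\[
\frac QB=\frac{D^{2\alpha+1}}{nB}\sum_{i\le D}\frac{N_i^2}{i}
\le\Bigl(\frac Wr\Bigr)^p .
\]
Assume that $ur\ge\max\{p,\log(2A)\}$. On the event $Q>B$ we have $W>r$, and
hence $Q/B\le\e^{p(W/r-1)}\le\e^{u(W-r)}$. It follows that
\begin{equation}\label{eq:eta}
\Pr(Q>B)\le\eta\le A\e^{-ur}\le1/2 .
\end{equation}

Now suppose that $\varepsilon\ge0$ and that
$R(\cdot,\delta)+\varepsilon\le R(\cdot,\tS)$ on $\Theta$. The set $\Theta$ lies
in the ball $\{b\in l^2:\|b\|^2\le B\}$. Project $\delta(x)$ onto this ball,
taking the value $0$ if $\delta(x)\notin l^2$. This does not increase the loss on
$\Theta$, so we may assume that $\|\delta\|^2\le B$. Outside $\Theta$ the loss of
$\delta$ is then at most $(\|\theta\|+\sqrt B)^2\le4Q$. Therefore, both inside
and outside $\Theta$,
\[
R(\theta,\delta)+\varepsilon\,1\{Q\le B\}\le R(\theta,\tS)+4Q\,1\{Q>B\}.
\]
Integrate with respect to $\mathrm{S}$. The Bayes risk of $\tS$ is at most that
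of $\delta$. It is also finite, being at most the Bayes risk
$\E\|\theta\|^2\le B(1+\eta)$ of the zero estimator. Cancelling it leaves
$\varepsilon\Pr(Q\le B)\le4B\eta$. By \eqref{eq:eta},
$\varepsilon\le8AB\e^{-ur}$, which proves the theorem with $C=8A$.
\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

Theorem~\ref{thm:G} gives the exact order for all $\alpha$ and $B$, since
\eqref{eq:basic} also yields
\[
\cR(\Theta,\tG)\le\frac1n\sum_{i\ge1}w_i^2
\le n^{-2\alpha/(2\alpha+1)}\int_0^\infty\frac{\mathrm{d}x}{(1+x^{2\alpha+1})^2}.
\]
We have made no attempt to optimize its constant, and we do not claim that the
exponent in Theorem~\ref{thm:S} is sharp.

Both Gaussian proofs turn on the behaviour of $Q$ under the prior. Under
$\mathrm{G}$ its mean is $\sum_i1/i=\infty$, and the tail of this series provides
the uniform improvement. Under $\mathrm{S}$ the law of $nQ$ does not depend on
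$n$ and has a stretched exponential tail, which limits any uniform improvement.

\appendix
\section{Gaussian sequence model under an $\mathcal{L}^2$-constraint}\label{app}

The argument for Theorem~\ref{thm:Peps} also gives Theorem~B.2 of YK. Let
$X\sim\mathcal{N}(\theta,I_d)$ with $d\ge3$, let
$\Theta=\{\theta:\|\theta\|^2\le d\}$, and use squared error loss. Write
$\tJS=(1-c/\|X\|^2)X$. YK use both $c=d-1$ and $c=d-2$, and we allow either.

\begin{thm}
We have $\cR(\Theta,\tJS)\le3$ and $\cR(\Theta,X)\ge d/2$.
\end{thm}

\begin{proof}
On $\Theta$ we have $R(\theta,X)-R(\theta,X/2)=d-(d+\|\theta\|^2)/4\ge d/2$.
Since $\E_0\|X\|^{-2}=1/(d-2)$,
\[
R(0,\tJS)=d-2c+\frac{c^2}{d-2}=2+\frac{(c-d+2)^2}{d-2}\le3 .
\]
The risk of $\tJS$ is finite because $\E_\theta\|X\|^{-2}<\infty$ for $d\ge3$,
so \eqref{eq:basic} applies to both estimators.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{Assouad}
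Assouad, P. (1983). Deux remarques sur l'estimation.
\textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{296}, 1021--1024.

\bibitem[Eldar(2006)]{Eldar}
Eldar, Y. C. (2006). Comparing between estimation approaches: admissible and
dominating linear estimators.
\textit{IEEE Trans. Signal Process.} \textbf{54}, 1689--1702.

\bibitem[Ghosh and Yang(1988)]{GY}
Ghosh, M. and Yang, M.-C. (1988). Simultaneous estimation of Poisson means under
entropy loss. \textit{Ann. Statist.} \textbf{16}, 278--291.

\bibitem[Hoffmann(1977)]{Hoffmann}
Hoffmann, K. (1977). Admissibility of linear estimators with respect to
restricted parameter sets.
\textit{Math. Operationsforsch. Statist. Ser. Statist.} \textbf{8}, 425--438.

\bibitem[Komaki(2004)]{Komaki}
Komaki, F. (2004). Simultaneous prediction of independent Poisson observables.
\textit{Ann. Statist.} \textbf{32}, 1744--1769.

\bibitem[Laurent and Massart(2000)]{LM}
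Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic
functional by model selection. \textit{Ann. Statist.} \textbf{28}, 1302--1338.

\bibitem[Pinsker(1980)]{Pinsker}
Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in
Gaussian noise. \textit{Problems Inform. Transmission} \textbf{16}, 120--133.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}.
Springer, New York.

\bibitem[Yano and Komaki(2017a)]{YKa}
Yano, K. and Komaki, F. (2017a). On $\varepsilon$-admissibility in high
dimension and nonparametrics. arXiv:1708.03751.

\bibitem[Yano and Komaki(2017b)]{YKb}
Yano, K. and Komaki, F. (2017b). Non-asymptotic Bayesian minimax adaptation.
arXiv:1609.00940.

\bibitem[Zhao(2000)]{Zhao}
Zhao, L. H. (2000). Bayesian aspects of some nonparametric problems.
\textit{Ann. Statist.} \textbf{28}, 532--552.

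\end{thebibliography}
\end{document}
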